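# On the Complexity of Envy-Free Cake Cutting with Favorite-Piece Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study envy-free division of a cake into $n$ intervals when the players have utility functions but reveal only which piece of a proposed division they like best. On a grid of $N$ steps, we find a discrete envy-free cut with $O(n^2N^2\log N)$ such queries. Thus the exponent $n-2$ of Deng, Qi and Saberi, which holds for arbitrary choices, fails for utility functions from five players on. For general (not necessarily monotone) utilities and every sufficiently large constant $n$, we prove a matching deterministic bound of $\theta(N^2\log N)$.

For monotone Lipschitz utilities, we show that favorite-piece queries can replace value queries. Any deterministic value-query algorithm, run with a tolerance of order $\epsilon^2$, yields an $\epsilon$-envy-free division with an overhead polynomial in $n$ and $\log\frac1\epsilon$. Together with known value-query algorithms, this gives $O(\log^5\frac1\epsilon)$ favorite-piece queries for four and for five players.

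## 1 Introduction

Imagine a mediator who must divide the cake $[0,1]$ into $n$ intervals, one for each of $n$ players, so that nobody would rather have another player's piece. Such a division exists under mild assumptions [18, 19]. The players may be unable to attach numbers to pieces. The mediator therefore proceeds as in the method of Simmons and Su [19]: she shows a player a division and asks which piece that player would take. We call this a *favorite-piece query*. How many such queries does she need?

Deng, Qi and Saberi [6] studied this question on a grid of $N$ steps. They look for a *discrete envy-free cut*, a set of neighboring divisions on which the players choose different pieces. For constant $n\ge3$ they obtain the bound $\theta(N^{n-2})$. For three players with monotone utilities they reduce it to $O(\log^2N)$, and they ask whether anything similar is possible for more players.

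Their matching bound is announced for Lipschitz utilities, but its hard instances prescribe a choice at every division separately. As Hollender and Rubinstein [12] point out, such choices need not come from utilities of the pieces.

Later work on utilities has allowed the mediator to ask for numerical values [2, 7, 11, 12, 17]. She can then read all $O(nN^2)$ values on the grid. For monotone Lipschitz utilities, polylogarithmically many values give an $\epsilon$-envy-free division for four players [12] and for five [7, 17], but not for seven [17]. These algorithms do not answer our mediator's question. A favorite-piece query returns no value, and it cannot directly compare two intervals that overlap or that are both beaten by a third piece. We know of no earlier favorite-piece bound for general utilities whose exponent is independent of $n$.

We prove three results. 1) For all utilities and all $n$, a discrete envy-free cut can be found with $O(n^2N^2\log N)$ favorite-piece queries. 2) For every sufficiently large constant $n$, deterministic algorithms need $\Omega(N^2\log N)$ such queries. This exceeds the number of value queries needed. 3) For monotone Lipschitz utilities, every deterministic value-query algorithm for approximate envy-freeness can be simulated with favorite-piece queries. The simulation has polylogarithmic overhead for constant $n$ and squares the tolerance. For four and five players, this answers the question of [6] with their own queries. The ideas are as follows.

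**Polynomially many queries:** The choices of a player are determined by a ranking of $O(N^2)$ intervals. We color the simplex of divisions by a vote among the rankings that agree with the answers so far. The vote is again a Sperner coloring, so it has a fully colored cell. Either the players confirm this cell, or one of them refutes half of her remaining rankings. This combines Sperner's lemma with the halving algorithm of learning theory [1, 15].

**Matching bound:** We make the players compute a fixed point of a constant number of two-input tables. The tables hide a flow on an expander with $\theta(N^2)$ edges. The flow on an edge is the residue of a number that the queries can only compare with thresholds, which costs a further factor of $\log N$.

**Monotone utilities:** We construct a substitute utility whose approximate favorites are approximate favorites of the player. Its value on an interval is, roughly, the length of an equally good prefix of the cake. To compare an interval with a prefix, we must find a division in which no other piece interferes. We search for one by a method that discards a $1/n$ fraction of the candidate divisions with every query.

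## 2 Utilities, Queries and Triangulation

There are $n\ge3$ players. A *utility function* assigns a number $u(I)\ge0$ to every interval $I\subseteq[0,1]$. Intervals of length zero are called empty. We identify them all and give them utility $0$. The function is *monotone* if $u(I)\le u(J)$ whenever $I\subseteq J$. It is *$K$-Lipschitz* if$$|u([a,b])-u([a',b'])|\le K(|a-a'|+|b-b'|).$$

From now on we stretch the cake to $[0,N]$. Moving an endpoint by one step then changes a $K$-Lipschitz utility by at most $\eta=K/N$.

A *cut* $X$ is a sequence $0=x_0\le x_1\le\dots\le x_n=N$, with pieces $X_k=[x_{k-1},x_k]$. Cuts and intervals with integer endpoints are *grid cuts* and *grid intervals*. A favorite-piece query names a player and a grid cut. It returns a piece of maximum utility, with ties broken arbitrarily. A *value query* returns a player's utility for an interval. A cut with an assignment of its pieces is *$\epsilon$-envy-free* if no player values another piece more than $\epsilon$ above her own.

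**Definition 1** ([6]). A *discrete envy-free cut* consists of grid cuts $X^1,\dots,X^n$ and a permutation $\pi$ such that:

1. piece $\pi(i)$ is a favorite of player $i$ in $X^i$;
2. in any two of the cuts, the lengths of corresponding pieces differ by at most one.

A *ranking* is a strict total order $\succ$ on the grid intervals, with the empty interval last. It is *compatible* with $u$ if $I\succ J$ implies $u(I)\ge u(J)$. When utilities are assumed monotone, we also require $I\succ J$ whenever $J\subsetneq I$. The next lemma lets us ignore ties.

**Lemma 1.** *Suppose that a deterministic algorithm is correct whenever each player answers according to a compatible ranking. Then it can be made correct under arbitrary tie-breaking, with no additional queries.*

The proof is in Appendix A.1.

### 2.1 The labeled triangulation

The cuts form a simplex whose $k$-th facet consists of the cuts with $X_k$ empty. Kuhn's triangulation [14] divides it into cells whose vertices are grid cuts. The $n$ vertices of a cell are obtained from the first one by increasing $x_1,\dots,x_{n-1}$ by one, one coordinate at a time, in some order. Within a cell, both cut points and piece lengths therefore vary by at most one.

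Following [6], we label a vertex with the player $x_1+\dots+x_{n-1} \bmod n$. Every cell then carries all $n$ labels. A *Sperner coloring* gives each vertex the index of one of its nonempty pieces. By Sperner's lemma, every such coloring has a cell with all $n$ colors.

## 3 Finding an Envy-Free Cut with Polynomially Many Queries

**Algorithm 1.** Initially, $\mathcal H_i$ is the set of all rankings, for every player $i$.

1. Color each vertex labeled $i$ with a piece that the largest number of rankings in $\mathcal H_i$ would choose there.
2. Find a fully colored cell. This takes no queries.
3. Query each player at her vertex of the cell. If all answers agree with the colors, output the cell.
4. Otherwise, delete from each $\mathcal H_i$ the rankings that disagree with player $i$'s answer, and repeat.

**Theorem 1.** *For arbitrary utility functions, a discrete envy-free cut can be found deterministically with $O(n^2N^2\log N)$ favorite-piece queries.*

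*Proof.* By Lemma 1, we may assume that player $i$ answers according to a ranking. This ranking is never deleted from $\mathcal H_i$. Every ranking chooses a nonempty piece, so Step 1 gives a Sperner coloring and Step 2 succeeds. A confirmed cell satisfies Definition 1.

Suppose that the answer of player $i$ differs from the color. The answer received no more votes than the color, so it received at most half of the votes. Hence Step 4 deletes at least half of $\mathcal H_i$.

There are $M=N(N+1)/2$ nonempty grid intervals and $M!$ rankings. The algorithm therefore has at most $1+n\log_2M!$ rounds, each with $n$ queries. ∎

**Corollary 1.** *For $K$-Lipschitz utilities and $\epsilon\le K/2$, an $\epsilon$-envy-free division can be found with $O(n^2(K/\epsilon)^2\log(K/\epsilon))$ favorite-piece queries.*

*Proof.* Take $N=\lceil4K/\epsilon\rceil$ and use any vertex of the output cell. Passing between two vertices changes the value of each piece by at most $2\eta$. The envy is thus at most $4\eta$. ∎

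For $n\ge5$, Theorem 1 shows that the lower bound in [6, Theorem 4] does not hold for utility functions. It has to be read as a statement about arbitrary choices. Theorem 1 bounds only the number of queries, and we make no claim about the running time of Algorithm 1.

## 4 A Matching Bound for Discrete Cake Cutting

The lower bound goes through an intermediate fixed-point problem.

**Definition 2.** A *gate system* of size $m$ and range $S$ has integer variables $w_1,\dots,w_m\in[-S,S]$. Each index $j$ has two known input indices $a(j),b(j)$ and a table $f_j$ that maps pairs of integers in $[-S,S]$ to integers in $[-S,S]$.

Let $\Lambda_j$ be the interval spanned by the values of $f_j$ at the points within $L_\infty$ distance $r$ of $(w_{a(j)},w_{b(j)})$. The vector $w$ is an *$r$-solution* if every $w_j$ is within distance $r$ of $\Lambda_j$. A *threshold query* asks whether $f_j(x,y)\ge t$.

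**Lemma 2.** *Let $n\ge5m$, $S\ge8n$ and $N\ge210n^2S$. For each gate system of size $m$ and range $S$, there are $n$ utility functions, positive on nonempty grid intervals, such that:*

1. *every favorite-piece query can be answered with at most one threshold query;*
2. *every discrete envy-free cut yields a $3n$-solution without further queries.*

**Lemma 3.** *There is an absolute constant $m$ with the following property. For every fixed integer $r\ge1$ there is a constant $c_r$ such that, for all large $L$, deterministically finding an $r$-solution of a gate system of size $m$ and range $c_rL$ takes $\Omega(L^2\log L)$ threshold queries.*

These lemmas are proved in Appendices A.2 and A.3. Combining them with Theorem 1 gives the exact order of growth.

**Theorem 2** (matching bound). *There is an absolute constant $n_0$ such that, for every fixed $n\ge n_0$, the deterministic favorite-piece query complexity of finding a discrete envy-free cut for general utility functions is $\theta(N^2\log N)$.*

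*Proof.* The upper bound is Theorem 1. For the lower bound, take $m$ from Lemma 3, $n_0=5m$ and $r=3n$. Let $L$ be the largest integer with $210n^2c_rL\le N$. By Lemma 2, a cake-cutting algorithm solves the problem of Lemma 3 with no more queries, and $L=\theta(N)$. ∎

The hard utilities can be extended to all intervals by piecewise linear interpolation, and then scaled to be $1$-Lipschitz. Neither operation changes the discrete problem. Theorem 2 therefore holds under the positivity and Lipschitz conditions of [6].

## 5 Simulating Value Queries for Monotone Utility Functions

We now assume that the utilities are monotone and $K$-Lipschitz, and that $\epsilon\le K/2$.

**Theorem 3.** *Let $N=\lceil7K/\epsilon\rceil$ and $\epsilon'=1/(4N(N+2))$. Suppose that a deterministic algorithm finds an $\epsilon'$-envy-free division for any $n$ monotone $1$-Lipschitz utilities with $Q$ value queries. Then an $\epsilon$-envy-free division for $n$ monotone $K$-Lipschitz utilities can be found deterministically with $O(Qn^3\log^2N)$ favorite-piece queries.*

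We construct a substitute utility for each player separately. Fix a player with utility $u$. By Lemma 1, we may assume that she answers according to a compatible ranking $\succ$. In Sections 5.1 and 5.2, all intervals and cuts are on the grid.

### 5.1 Grades

Call a nonempty interval $I=[a,b]$ *viable* if it is the favorite in some cut. Call it *dominant* if $I\succ[0,a]$ and $I\succ[b,N]$. One query, on these three intervals padded with empty pieces, decides dominance. In particular, dominant intervals are viable.

A viable interval that is not dominant has *left type* if $[0,a]\succ I$. Otherwise it has *right type*, and then $[b,N]\succ I$. Let $p(I)$ be the largest $p$ with $[0,p]\preceq I$. For $I$ of right type, let $I^*$ be the shortest suffix of the cake ranked above $I$. The *grade* of $I$ is
$$
g(I)=\begin{cases}
0&\text{if } I \text{ is empty or not viable},\\
1+p(I)&\text{if } I \text{ has left type},\\
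1+p(I^*)&\text{if } I \text{ has right type and } I^* \text{ is not dominant},\\
N+1&\text{if } I \text{ has right type and } I^* \text{ is dominant},\\
N+2&\text{if } I \text{ is dominant}.
\end{cases}
$$
Every viable interval satisfies $g(I)\ge1+p(I)$.

**Property 1.** *(a) Enlarging an interval preserves viability and dominance. (b) If $I$ has right type, then $I^*$ is viable. (c) A dominant suffix ranks above every interval that is not dominant.*

*Proof.* For (a), enlarge the favorite piece of a cut by pushing the cut points outward as needed. Every other piece shrinks or becomes empty, so the enlarged piece is still the favorite. Dominance is preserved because both flanks shrink.

For (b), take a cut whose favorite is $I$. Its last piece ranks below $I^*$, so it is contained in $I^*$. Enlarge it to $I^*$. All other pieces then rank at most as high as $I$, so $I^*$ is the favorite.

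For (c), let $[s,N]$ be dominant, and let $J$ be nonempty and not dominant. Then $J\prec J'$ for one of its flanks $J'$. The point $s$ cannot be interior to both $J$ and $J'$. One of them therefore lies in $[0,s]$ or in $[s,N]$, and so ranks at most as high as $[s,N]$. In both cases $J\prec[s,N]$. ∎

**Property 2.** *If $I\subseteq J$, then $g(I)\le g(J)$.*

*Proof.* By Property 1(a), we may assume that both intervals are viable and neither is dominant. If $I$ has left type, then $g(I)=1+p(I)\le1+p(J)\le g(J)$.

If $I$ has right type, then so does $J$, because $J$ also beats its left flank. Moreover $I^*\subseteq J^*$. If $J^*$ is dominant, then $g(J)=N+1\ge g(I)$. Otherwise $I^*$ is not dominant either, and $p(I^*)\le p(J^*)$. ∎

**Property 3.** *If $1\le g(J)\le g(I)\le N+1$, then $u(J)\le u(I)+2\eta$.*

*Proof.* If $I$ has right type, shortening $I^*$ by one step gives a suffix ranked at most as high as $I$. Thus $u(I^*)\le u(I)+\eta$. If $I^*$ is dominant, Property 1(c) completes the proof.

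In the remaining cases, put $p=g(I)-1$. The prefix $[0,p]$ ranks at most as high as $I$ (left type) or $I^*$ (right type). Hence $u([0,p])\le u(I)+\eta$. Also $p(J)\le p$. Since $J$ is not the whole cake, $J\prec[0,p(J)+1]$. It follows that $u(J)\le u([0,p])+\eta$. ∎

### 5.2 Computing a grade

The next lemma gives a query for which every answer is informative. Chen, Li and Yannakakis [4] use balanced query points in a similar spirit for contraction maps.

**Lemma 4.** *For every nonempty family $\mathcal F$ of cuts, there is a cut $X$ such that:*

1. *each $x_j$ lies between the smallest and the largest $y_j$ over $Y\in\mathcal F$;*
2. *for each nonempty piece $X_j$, at least $|\mathcal F|/n$ members $Y$ satisfy $X_j\subseteq Y_j$.*

*Proof.* Put $h=|\mathcal F|/n$ and $x_0=0$. We choose $x_1,\dots,x_n$ in order, maintaining that at most $jh$ members have $y_j>x_j$.

At step $j$, at least $|\mathcal F|-(j-1)h\ge h$ members have $y_{j-1}\le x_{j-1}$. Let $\xi$ be the largest integer such that at least $h$ of these members have $y_j\ge\xi$. Set $x_j=\max(x_{j-1},\xi)$. Fewer than $h$ of these members have $y_j>x_j$, and there are at most $(j-1)h$ other members. This maintains the invariant.

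The number $\xi$ equals $y_j$ for some member, so the first claim follows by induction. In particular, $x_n=N$. If $X_j$ is nonempty, then $x_j=\xi$, which gives the second claim. ∎

For a nonempty interval $I=[a,b]$ and $0\le p\le a$, the following test decides whether $I$ is the favorite in some cut $Y$ with $y_1\ge p$.

**Algorithm 2.** For each $k=1,\dots,n$:

1. Let $\mathcal F$ be the set of cuts $Y$ with $Y_k=I$ and $y_1\ge p$.
2. While $\mathcal F$ is nonempty, query the cut $X$ given by Lemma 4. If the answer is $k$, return *yes*. If it is $j\ne k$, delete all $Y$ with $X_j\subseteq Y_j$.

If every family becomes empty, return *no*.

By the first claim of Lemma 4, the queried cut has $X_k=I$ and $x_1\ge p$. A positive answer is therefore correct. A deleted cut has $Y_j\succeq X_j\succ I$, so no witness is ever deleted. Each family starts with at most $(N+1)^n$ members and loses at least a $1/n$ fraction per query. The test thus takes $O(n^3\log N)$ queries.

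**Lemma 5.** *A grade can be computed with $O(n^3\log^2N)$ favorite-piece queries.*

*Proof.* The test with $p=0$ decides viability. Suppose that $I=[a,b]$ is viable and $1\le p\le a$. We claim that the test succeeds exactly when $[0,p]\prec I$.

Necessity holds because the first piece of a witness contains $[0,p]$. For sufficiency, take a cut whose favorite is $Y_k=I$. Replace $y_j$ by $\max(y_j,p)$ for $1\le j<k$. The first piece is unchanged or becomes $[0,p]$, and no other piece grows. Hence $I$ is still the favorite.

Binary search now finds $\min(a,p(I))$ with $O(\log N)$ tests. For an interval that is not dominant, this determines the type. For left type it also gives $p(I)$.

For right type, $I^*\subseteq[b,N]$, so the mirror image of the search finds $I^*$. One query decides whether $I^*$ is dominant. If it is not, then it is viable by Property 1(b), and it has left type because its right flank is empty. A third search gives $p(I^*)$. ∎

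### 5.3 The substitute utility

For integers $a,b\in[0,N]$, let
$$W(a,b)=g\big([a-1,b+1]\cap[0,N]\big),$$
where a reversed interval is empty. Extend $W$ bilinearly to $[0,N]^2$. By Property 2, $W$ is nonincreasing in its first argument and nondecreasing in its second. For real $x\le y$, define
$$\tilde u([x,y])=\min(1,y-x)\,W(x,y).$$

This function is monotone and vanishes on empty intervals. It changes by at most $2N+4$ per unit move of an endpoint. Each of its values is determined by four grades.

**Lemma 6.** *Let $X$ be any cut, not necessarily on the grid. If $\tilde u(X_k)\ge\tilde u(X_j)-\frac12$ for all $j$, then $u(X_k)\ge u(X_j)-7\eta$ for all $j$.*

*Proof.* Round all cut points down. Let $F$ be the favorite of the rounded cut, in position $l$. By monotonicity and the Lipschitz condition,
$$u(X_j)\le u(F)+\eta\quad\text{for all } j.\tag{1}$$
If $X_l$ is shorter than one step, then $F$ has length at most one. In that case $u(F)\le\eta$, and the claim follows from (1).

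Otherwise,
$$\tilde u(X_l)\ge W(\lceil x_{l-1}\rceil,\lfloor x_l\rfloor)\ge g(F)\ge1.$$
Let $I=[\lfloor x_{k-1}\rfloor-1,\lceil x_k\rceil+1]\cap[0,N]$. Then $\tilde u(X_k)\le g(I)$ and $u(I)\le u(X_k)+4\eta$. Since grades are integers, the hypothesis gives $g(I)\ge g(F)$.

If $I$ is not dominant, Property 3 gives $u(F)\le u(I)+2\eta$. With (1), the envy is at most $7\eta$.

If $I$ is dominant, every other piece of $X$ lies in a flank of $I$ extended by at most two steps. Its value is at most $u(I)+2\eta$, so the envy is at most $6\eta$. ∎

*Proof of Theorem 3.* Shrink the cake back to $[0,1]$ and divide each substitute utility by $N(2N+4)$. The resulting utilities are monotone and $1$-Lipschitz. Run the given algorithm on them, answering each value query by Lemma 5. The tolerance $\epsilon'$ corresponds to $\frac12$ before scaling. By Lemma 6, the output has envy at most $7\eta\le\epsilon$ under the true utilities. ∎

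**Corollary 2.** *For four or five players with monotone $K$-Lipschitz utilities, $O(\log^5(K/\epsilon))$ favorite-piece queries find an $\epsilon$-envy-free division. For every fixed $n$ and such utilities, deterministic polylogarithmic query complexity is possible with favorite-piece queries if and only if it is possible with value queries.*

*Proof.* For monotone $1$-Lipschitz utilities, $O(\log^3(1/\epsilon'))$ value queries find an $\epsilon'$-envy-free division for four players [12, Theorem 5.1] and for five players [17, Theorem 3.3]. Apply Theorem 3. The same theorem gives one direction of the equivalence. For the other, $n$ value queries answer a favorite-piece query. ∎

## 6 Discussion and Conclusion

The constant $n_0$ in Theorem 2 is large, and we have not estimated it. The exact complexity for small numbers of players is not determined here. In particular, we do not know whether four players with general utilities require $\Omega(N^2)$ favorite-piece queries. Our lower bound uses non-monotone utilities and concerns the discrete cuts of Definition 1. It does not show that Corollary 1 is tight.

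It would also be interesting to know whether Theorem 3 holds with $\epsilon'$ of order $\epsilon/K$. The two kinds of queries would then have the same exponent for every fixed number of monotone players.

## Appendix

### A.1 Proof of Lemma 1

For each player we maintain a strict partial order on the grid intervals, such that a higher interval never has smaller utility. Initially it puts the empty interval below all others. In the monotone case it also contains proper inclusion.

When the player names a piece of a cut, choose a piece that is equal to or above it and is maximal among the pieces of this cut. The chosen piece is also a favorite, and it is nonempty. Report it to the algorithm, put it above all other pieces of the cut, and take the transitive closure. A cycle would require another piece of the cut to have been above the chosen one, which maximality excludes.

At any time, sort the intervals by utility and break ties by a linear extension of the partial order. This gives a compatible ranking that agrees with all reported answers. The run is therefore also a run against compatible rankings, so its query bound and its correctness apply. ∎

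### A.2 Proof of Lemma 2

Each variable will be the common utility level of a group of identical players. Summing envy inequalities to control an allocation is also a device of [13, 17].

**Construction.** Put
$$\mu=(n+5)S,\qquad R=(n+15)S,\qquad H=20nS,\qquad D=10H+2R.$$
Since $n\ge5$, we have $nD\le N$. There are $n$ *slots*. Slot $k$ has the *core* $C_k=[(k-1)D+R,\,kD-R]$, of length $10H$.

Divide the slots into $m$ consecutive *segments*. Segment $j$ has five slots, owned in order by the groups
$$G_j,\quad G_{a(j)},\quad G_j,\quad G_{b(j)},\quad G_j.$$
The middle slot is the *root* of $G_j$. The remaining $n-5m$ slots go at the left end of segment 1 and are owned by $G_1$. Each group has as many players as it owns slots.

For an interval $[x,y]$ and a slot $k$, the left and right *offsets* are $x-(k-1)D$ and $y-kD$. If the slot is to the left of the root of its segment, its *reach* is the right offset. If it is to the right, its reach is minus the left offset. Write $[z]_c$ for $z$ clipped to $[-c,c]$. A group's *bonus* for an interval in a slot is defined as follows.

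- For its own root, $G_j$ has bonus $f_j([z]_S,[-z']_S)$, where $z,z'$ are the left and right offsets.
- For any other slot it owns, a group has bonus $[\text{reach}]_{4S}$.
- For the last slot of segment $j$, with right offset $z$, the group $G_{j+1}$ has bonus $[z]_R-\mu$.
- For the first slot of segment $j+1$, with left offset $z$, the group $G_j$ has bonus $-[z]_R-\mu$.
- Every other bonus is $-H$.

All bonuses lie in $[-H,10S]$. For a nonempty grid interval $I$, take the first $k$ that maximizes $|I\cap C_k|$. The utility of $I$ is $2H+|I\cap C_k|$ plus the bonus for slot $k$.

**Answering queries.** Any cut leaves some core intact, so a favorite has utility at least $11H$. It therefore covers at least $8H$ of the core that defines its utility. At most one piece covers that much of the core of the root of $G_j$. All other possible favorites of $G_j$ have known utilities. One threshold query thus finds the leftmost favorite.

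**The pieces occupy the slots.** Take a discrete envy-free cut. Corresponding cut points in $X^1,\dots,X^n$ differ by at most $n$. Each piece is a favorite in one of these cuts, so it covers more than half of some fixed core in all of them. Different pieces cover different cores. Hence piece $k$ is always evaluated in slot $k$.

Put $X=X^1$, and let $z_k=x_k-kD$. The *deficit* of slot $k$ is
$$d_k=10H-|X_k\cap C_k|=\max(0,z_{k-1}-R)+\max(0,-z_k-R).$$
Define the *reference value* of a slot to a group as its bonus minus its deficit, with every table $f_j$ replaced by zero. Removing the table changes a player's envy by at most $S$. Moving from her own cut to $X$ changes it by at most $8n\le S$. At $X$, the assignment $\pi$ therefore has envy at most $2S$ in reference values.

**Every slot goes to its owner.** Sum the envy inequalities. The total reference value of $\pi$ is at most $2nS$ below that of any other assignment. Deficits contribute equally to all assignments, so we only compare bonuses.

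An assignment to owners has total bonus at least $-4nS$. An assignment that uses a bonus of the last kind has total at most $-H+10nS=-10nS$. So $\pi$ uses none of those.

The groups $G_1,\dots,G_j$ have as many players as slots. They can now exchange players with the other groups only through the two special bonuses at the border after segment $j$. These two bonuses are therefore used together or not at all. Together they contribute $-2\mu$, while the owners of the two slots would contribute at least $-8S$. The loss is at least $(2n+2)S$, which is too large. Thus every slot goes to its owner.

**There are no deficits.** Let $\alpha_j\le0$ be minus the deficit of the root of $G_j$. Let $\lambda_k$ be the reference value of slot $k$ to its owner. Comparing two players of the same group gives
$$|\lambda_k-\alpha_j|\le2S\quad\text{for every slot } k \text{ owned by } G_j.\tag{2}$$

Let $k$ be the last slot of segment $j<m$. By (2), $-d_k\ge\alpha_j-6S$. The envy bound for the holder of the root of $G_{j+1}$ gives $-d_k+[z_k]_R-\mu\le\alpha_{j+1}+2S$. These inequalities and their mirror images imply
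$$\big|[z_k]_R-(\alpha_{j+1}-\alpha_j)\big|\le\mu+8S=R-2S.\tag{3}$$

Suppose that the smallest $\alpha_j$ is negative, and that the left offset of its root exceeds $R$. The slot to the left then has bonus $4S$. By (2) its reference value is at most $2S$, so it has a deficit. This deficit cannot come from its right end, so its left offset also exceeds $R$. Repeat the argument up to the left end of the segment. For $j=1$ we contradict $z_0=0$. For $j>1$, inequality (3) gives $\alpha_j>\alpha_{j-1}$, which contradicts minimality. A deficit at the right end of the root is excluded symmetrically, using $z_n\ge0$.

Thus every $\alpha_j$ is zero. By (3), every border offset has absolute value at most $R-2S$. Now go through each segment from its two ends toward its root. The current slot has no deficit at its outer end. A deficit at its inner end would give $\lambda_k\le-4S$, contrary to (2). Hence it has no deficit, and (2) bounds its reach by $2S$ in absolute value. This lets us pass to the next slot.

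Since $n<2S$, none of the cuts $X^i$ has a deficit or a clipped reach.

**Decoding.** At each $X^i$, the true utility of $G_j$ for a slot it owns is $12H$ plus the reach, or $12H$ plus the table value if the slot is its root. Let $w_j$ be the reach at $X$ of the last slot of segment $j$, clipped to $[-S,S]$.

The holder of that slot weakly prefers it to the root at her cut. The holder of the root has the opposite weak preference at hers. So $w_j$ is within $n$ of the interval spanned by the two corresponding values of $f_j$.

By the same comparison, the reaches at $X$ of two non-root slots with the same owner differ by at most $2n$. The arguments of $f_j$ are the clipped reaches of the two slots next to the root. At every $X^i$, they are therefore within $3n$ of $w_{a(j)}$ and $w_{b(j)}$. Hence $w$ is a $3n$-solution. ∎

### A.3 Proof of Lemma 3

The proof has three steps. The first is a version of the standard adversary for parity principles on expanders (compare [16]). The second turns a flow into a fixed-point problem, in the tradition of [10]. The third uses the sampling idea of [3, 5].

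**Step 1: A hidden flow.** Take a graph of degree at most 8 on $V=\{0,\dots,L-1\}^2$ in which every set $C$ of at most half of the vertices has at least $\gamma|C|$ outgoing edges. Such graphs exist for all $L$, with an absolute constant $\gamma>0$ [8]. Orient the edges arbitrarily.

Each edge $e$ has a hidden number $t_e\in\{0,\dots,L-1\}$ and carries the flow $(t_e\bmod3)-1$. The *demand* is $1$ at the origin and $0$ elsewhere. A vertex is *bad* if its net outflow differs from its demand. We claim that finding a bad vertex takes $\Omega(L^2\log L)$ threshold queries on the numbers $t_e$.

First suppose that a query exposes the flow on one edge. The adversary keeps a component $C$ of the graph of unexposed edges. It also keeps a simple path $P$ from the origin whose only vertex in $C$ is its last. Initially $C=V$ and $P$ is trivial.

If a query disconnects $C$, the adversary keeps the larger part. When necessary, it extends $P$ through unexposed edges of the smaller part and through the queried edge. It answers every query according to the unit flow along $P$. Extensions use only previously unexposed edges, so earlier answers stay valid.

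The path can be continued along unexposed edges to any vertex of $C$, which then is the only bad vertex. The algorithm therefore cannot stop while $|C|\ge2$. When $|C|$ first drops to at most $L^2/2$, it is at least $L^2/4$. At that time, at least $\gamma L^2/4$ edges have been exposed.

For threshold queries, keep an interval of possible values for each $t_e$. While it has at least six elements, answer so as to retain at least half of them. When a query reaches an interval with fewer than six elements, all three residues are still available. Consult the first adversary and fix $t_e$ accordingly. Each exposure thus costs at least $\log_2(L/6)$ queries, which proves the claim.

**Step 2: A vector field.** Place the vertex $v$ at $(v,v)\in\mathbb Z^4$. Route an edge from $v$ to $v'$ along four axis-parallel segments, first to $(v,v')$ and then to $(v',v')$. Where routes overlap, add their flows.

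The net outflow at $(v,v)$ equals that of $v$, and it is zero at all other lattice points. So the bad lattice points are exactly the images of the bad vertices. A lattice edge at $(v,v')$ lies only on routes of edges incident with $v$ or $v'$. Its flow is therefore bounded by a constant.

Let $Q_c$ be the unit cube centered at $c\in\mathbb Z^4$, and let $\Sigma=\partial Q_0$, which is a 3-sphere. Define $F^0(y)$ by clipping each coordinate of $-y$ to $[-\frac12,\frac12]$. Outside the interior of $Q_0$, this map takes values in $\Sigma$. Its degree on $\partial Q_c$ is $1$ for $c=0$ and $0$ otherwise.

We use the fact that degree gives an isomorphism $\pi_3(S^3)\cong\mathbb Z$ [9, Corollary 4.25]. Each facet of a cube is crossed by one lattice edge. Modify $F^0$ in the interior of each facet that carries flow, keeping the values in $\Sigma$. Do this so that the degree on the boundary of each adjacent cube increases by the flow entering that cube through the facet. The two requirements agree, because the two cubes orient the facet in opposite ways.

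The degree on $\partial Q_c$ is now the demand of $c$ minus its net outflow. If $c$ is not bad, the boundary map thus extends to a continuous map $Q_c\to\Sigma$. If $c$ is bad, extend it continuously into $Q_0$. In a cube whose facets carry no flow, keep $F^0$. We obtain a continuous map $F:\mathbb R^4\to Q_0$ with
$$\|F(y)\|_\infty=\tfrac12\quad\text{unless } y \text{ is interior to the cube of a bad point.}\tag{4}$$

Make identical choices for facets and cubes whose data agree up to translation. Then $F$ on $Q_c$ depends only on the signs of the coordinates of $c$ and on the flows through its eight facets. There are finitely many possibilities, independently of $L$. Hence there is an absolute integer $\kappa$ such that each coordinate of $F$ changes by less than $\frac12$ over $L_\infty$ distance $2/\kappa$.

For an integer point $k\in[-2\kappa L,2\kappa L]^4$, let $\sigma_i(k)=1$ if $F_i(k/\kappa)\ge0$, and $\sigma_i(k)=-1$ otherwise. For large $L$, these signs are computed by a straight-line program whose length is an absolute constant. Each instruction applies a two-input table to integers in $[-2\kappa L,2\kappa L]$. The program does the following.

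1. It finds the cube containing $k/\kappa$ and the position within that cube.
2. It looks up the endpoints and the numbers $t_e$ of the boundedly many relevant edges. Each lookup is a table indexed by the two coordinates of a vertex.
3. It reduces each $t_e$ modulo 3 and compares coordinates to decide which routes cross which facets.
4. It applies a fixed function to the resulting bounded data.

Every unknown table entry is one of the numbers $t_e$.

**Step 3: The gate system.** Let $B=100r$ and $S=2\kappa LB$. An instruction with table $\phi$ becomes the gate
$$f(x,y)=B\,\phi(\langle x/B\rangle,\langle y/B\rangle),$$
where $\langle\cdot\rangle$ rounds to the nearest integer. Call a number *safe* if it is farther than $r$ from every odd multiple of $B/2$. In an $r$-solution, a gate with safe inputs has an output within $r$ of the correct multiple of $B$. This output is again safe.

The system has four position variables $y_1,\dots,y_4$ and nine copies of the program. Copy $s\in\{0,\dots,8\}$ receives its inputs from the gates $[y_i+10rs]_S$. For each $i$, a sorting network of depth nine, made of minimum and maximum gates, computes the median $h_i$ of the nine $i$-th outputs. Finally, the gate of $y_i$ is $[y_i+h_i]_S$. The size $m$ is an absolute constant, and each threshold query is answered by at most one threshold query on some $t_e$.

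Consider an $r$-solution, and put $\bar y=y/(\kappa B)$. The input gates of the copies err by at most $2r$. A clipped input is within $2r$ of $S$, so it is safe. Two unclipped inputs for the same coordinate differ by between $6r$ and $84r$, so they cannot both be unsafe.

At least five copies therefore have four safe inputs. Each of these outputs $B\sigma_i(k)$ with error at most $r$, for an integer point $k$ with $\|k/\kappa-\bar y\|_\infty<2/\kappa$.

Suppose that $F_i(\bar y)=\frac12$. By the choice of $\kappa$, these five outputs are all within $r$ of $B$. Each level of the sorting network adds an error of at most $2r$, so $h_i\ge B-19r=81r$. The gate of $y_i$ then gives
$$y_i\ge\min(S,\,y_i+81r)-3r,$$
which forces $y_i\ge S-3r$. Thus $\bar y_i>2L-1$. No flow reaches that far, so $F_i(\bar y)=F^0_i(\bar y)=-\frac12$, a contradiction. The case $F_i(\bar y)=-\frac12$ is symmetric.

Hence $\|F(\bar y)\|_\infty<\frac12$. By (4), rounding $\bar y$ identifies a bad vertex. Step 1 now proves the lemma, with $c_r=200\kappa r$. ∎
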